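\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Fr}{\mathcal{F}}

\title{Dynamic Epistemic Logic Games between Randomising Teams:\\
Public Actions Make the Value Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dynamic Epistemic Logic (DEL) games, two teams of privately informed agents take turns executing actions. When all actions are public, one can decide whether a team surely achieves a goal of the epistemic temporal logic LTLK. Sure winning, however, draws no benefit from coins or from the ignorance of the opponents, on which card games and security protocols depend.

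We study the probability with which a team can guarantee its goal when each member tosses her own coins. For turn-based DEL games with public actions and a finite initial model, we show that this value is computable to any precision, together with near-optimal finite-memory strategies. The sizes of the teams and their initial information are arbitrary, and plays are infinite. The proof goes through a general theorem on games in which a player steers a submartingale. It gives no complexity bound. Comparing the value exactly with a threshold is undecidable.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Actions} & \textbf{Problem (LTLK goals)} & \textbf{Status}\\ \hline
public & sure winning & 2\textsc{Exptime}-complete \cite{MMPSS}\\ \hline
public & value and strategies up to $\varepsilon$ & computable (Th.~\ref{th:main})\\ \hline
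public & is the value at least $1/2$? & $\Pi^0_1$-complete (Th.~\ref{th:exact})\\ \hline
propositional & value up to $\varepsilon$ & uncomputable (\cite{MHC}, Rem.~\ref{rem:prop})\\ \hline
\end{tabular}
\caption{Known and new results on turn-based DEL games.}
\end{table}

Many interactions consist of a secret deal followed by public moves. Examples are card games, key exchange with a deck of cards, and agents who hold private data and share a broadcast channel. DEL games \cite{MPS} describe such situations by an epistemic model and an action model. Maubert, Murano, Pinchinat, Schwarzentruber and Stranieri \cite{MMPSS} proved that, for public actions, one can decide whether a team has a distributed strategy all of whose outcomes satisfy a given LTLK formula.

This notion of winning leaves out much of what makes these games interesting. An opponent who does not know a card may still name it by luck, so a surely winning team must beat opponents who see everything. Bluffing is useless for the same reason. To account for both, one must ask \emph{with what probability} the team can win, and with which randomised strategies.

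We answer this question for public actions. Given a turn-based DEL game, a prior on its finitely many worlds, an LTLK goal and $\varepsilon>0$, we compute up to $\varepsilon$ the probability that the team can guarantee, and a finite-memory distributed strategy that is $\varepsilon$-optimal. Both teams may have any number of members, with incomparable information. Team members randomise independently, and the opponents know the team's strategy. We also allow public random events whose probabilities depend on the hidden world. As in \cite{MMPSS}, the knowledge operators in the goal do not depend on the strategies.

The method of \cite{MMPSS} uses the fact that public actions generate finitely many epistemic models. Nothing similar holds for probabilistic beliefs. A randomising agent can release information in arbitrarily small amounts, forever, and the opponents may control when she gets to speak. Moreover, the distributions on plays that a team can produce do not form a convex set, so no minimax theorem supplies upper bounds on the value.

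We reduce the problem to \emph{steering games}, in which one player moves a point of $\R^d$ as a submartingale. The point records what the team has revealed and what it has undertaken to achieve. Finite strategies give lower bounds for these games. For upper bounds we introduce a proof system whose main rule lowers a known bound on a small ball, using a quadratic polynomial. Our central result is that, after an arbitrarily small relaxation of the game, no gap remains between the two kinds of bounds.

\medskip\noindent\textbf{Related work.}
Sure winning with public actions is studied in \cite{MW,BLMR,MPS,MMPSS}. Three approximation theorems are closest to ours. Chatterjee, Doyen, Raskin and Sankur \cite{CDRS} treat multiple-environment Markov decision processes with parity objectives (see also \cite{BR}), that is, one uninformed agent without opponents. Ashok et al.\ \cite{ACKWW} treat stochastic games with several reachability objectives, that is, one uninformed agent against an informed opponent. Both approximation problems are special cases of Theorem~\ref{th:main}, although \cite{CDRS} also gives a complexity bound. Braverman and Schneider \cite{BS} prove that two-party information complexity is computable. There two informed agents cooperate, but no adversary interferes and there is no temporal goal. The approximation results of \cite{FGKPV,CLSZ} concern incomparable models without teams. Brice et al.\ \cite{BHMST} study teams with independent coins in concurrent games without a hidden state.

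The use of belief martingales and of vectors of guaranteed payoffs goes back to Aumann and Maschler \cite{AM}, and martingales that move one block of coordinates at a time to Aumann and Hart \cite{AH}. The proof of Proposition~\ref{prop:comparison} borrows from the theory of viscosity solutions: sup-convolution, Jensen's lemma and Perron's method \cite{CIL,BaS}, and Krylov's perturbation of a control problem \cite{Kry}.

\medskip\noindent\textbf{Plan.}
Section~\ref{sec:prelim} gives the background and Section~\ref{sec:rand} defines the problem. Section~\ref{sec:steer} solves steering games. Section~\ref{sec:public} derives the main theorem and applies it to information complexity. Section~\ref{sec:exact} treats exact thresholds.

\section{Preliminaries}\label{sec:prelim}

\subsection{DEL games and LTLK}

We follow \cite{MMPSS}. A finite set of agents is split into the \emph{team} $\Ag_\exists$ and the \emph{opponents} $\Ag_\forall$. An \emph{epistemic model} has a finite set $W$ of worlds, an equivalence relation $\sim_a$ for each agent, and a valuation. An \emph{action model} has a finite set $E$ of actions and an equivalence relation for each agent. Each action has an epistemic precondition and a propositional postcondition.

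The \emph{product} of the two models consists of the pairs $we$ such that $w$ satisfies the precondition of $e$, in which case $e$ is \emph{available} in $w$. Two pairs are indistinguishable when both components are, and postconditions give the new valuation. Iterating the product yields \emph{histories} $we_1\dots e_k$ and infinite \emph{plays}. Actions are \emph{public} if all relations on $E$ are the identity.

A variable $\mathit{turn}$ says who chooses the next action. It has the same value in all worlds of $W$. Its next value is fixed by the action, and is the same for indistinguishable actions. Some action is always available, and the agent to move knows which ones are.

The logic LTLK extends LTL with formulas $\mathsf K_a\varphi$. Such a formula holds after a history if $\varphi$ holds, at the same moment, on every play that extends a history indistinguishable for $a$. All plays count here, whatever the strategies.

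\subsection{Tools from logic, games and analysis}

A set is \emph{semialgebraic} if it is first-order definable in $(\R,+,\cdot,<)$ with rational constants. Algorithms receive such sets as formulas. We write $|\cdot|$ for the Euclidean norm, and compare vectors coordinatewise.

\begin{fact}[\cite{Tar}]\label{f:tarski}
The first-order theory of $(\R,+,\cdot,<)$ is decidable. In a nonempty semialgebraic set one can compute a point with algebraic coordinates.
\end{fact}

A \emph{Muller condition} depends only on the set $\Inf$ of states visited infinitely often.

\begin{fact}[\cite{Cha,GH}]\label{f:muller}
In a finite turn-based stochastic game with a Muller condition, both players have optimal deterministic strategies whose memory is bounded by a computable function of the number of states. If one player wins almost surely from no state, then the other wins almost surely from every state.
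\end{fact}

A function $\phi:\R^d\to\R$ is \emph{semiconvex} if $\phi+\frac L2|\cdot|^2$ is convex for some $L>0$, and \emph{semiconcave} if $-\phi$ is semiconvex. A \emph{Taylor polynomial} of $\phi$ at $y$ is a polynomial $T$ of degree at most two with $\phi(y')=T(y')+o(|y'-y|^2)$.

\begin{fact}[Alexandrov, see {\cite[Th.~A.2]{CIL}}]\label{f:alex}
A semiconcave function has a Taylor polynomial almost everywhere. Consequently, two semiconcave functions have the same Taylor polynomial at almost every point where they are equal.
\end{fact}

For the second statement, take a density point $y$ of the set where the functions agree. The difference of their polynomials is $o(|y'-y|^2)$ along a set of density one, so it is zero. We also need a global form of Jensen's lemma \cite[Lemma~A.3]{CIL}.

\begin{lemma}\label{l:jensen}
Let $\phi$ be semiconvex with $\phi(y)/|y|\to-\infty$ as $|y|\to\infty$, and let $\delta>0$. The set of points that maximise $\phi+\langle\xi,\cdot\rangle$ for some $|\xi|\le\delta$ is not Lebesgue null.
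\end{lemma}

\begin{proof}
Let $y_1,y_2$ be maximisers for $\xi_1,\xi_2$. Let $\ell_i\ge\phi$ be the affine function with gradient $-\xi_i$ that equals $\phi$ at $y_i$. Semiconvexity gives $\phi(y)\ge\ell_1(y)-\frac L2|y-y_1|^2$. Put $u=\xi_1-\xi_2$. Since $\ell_2(y_2)\le\ell_1(y_2)$, we have for all $y$
\[\langle u,y-y_2\rangle\ge\ell_2(y)-\ell_1(y)\ge-\tfrac L2|y-y_1|^2 .\]
Taking $y=y_1-u/L$ yields $|u|\le2L|y_1-y_2|$. So a Lipschitz map sends our set onto the ball of radius $\delta$, and the set cannot be null.
\end{proof}

\section{Randomised DEL games}\label{sec:rand}

We now add probabilities to the initial model and to the moves.

\begin{definition}
A \emph{randomised DEL game} consists of an epistemic model and an action model as above, a rational distribution $\mu$ on $W$, and an LTLK goal $\varphi$. The variable $\mathit{turn}$ may also designate \emph{Nature}. Nature is described by a finite list of epistemic formulas, each with a rational distribution on $E$. It draws its action from the distribution of the first formula that holds. We assume that there is one, and that the action drawn is always available.
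\end{definition}

A \emph{strategy} of agent $a$ maps the histories where she moves to distributions on the available actions, and agrees on histories that she cannot distinguish. All draws are independent. Strategies $\sigma$ for the team and $\tau$ for the opponents define a distribution $\PP_w^{\sigma,\tau}$ on the plays from world $w$. For $X\subseteq W$ let
\[\val_X(\sigma)=\inf_\tau\sum_{w\in X}\mu(w)\,\PP^{\sigma,\tau}_w(\varphi).\]
The \emph{value} of the game is $\sup_\sigma\val_W(\sigma)$. The infimum may be restricted to deterministic $\tau$, since the opponents can make all their draws in advance.

\begin{example}
This game is adapted from \cite{FPR}. Three cards are dealt uniformly to $a$, $b$ and an opponent. Agent $a$ announces a pair of cards containing hers, $b$ says truthfully whether he holds the other one, and the opponent guesses $a$'s card. The team wins if $b$ holds the other card and the guess is wrong. It cannot win surely. A pair contributes $\frac16\min(x,x')$ to $\val_W$, where $x,x'$ are the probabilities that $a$ announces it when holding each of its cards. Deterministic strategies thus guarantee at most $1/6$, whereas the value is $1/4$.
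\end{example}

The \emph{type} $[w]_a$ of agent $a$ in world $w$ is the $\sim_a$-class of $w$, and $I_a$ is her set of types. With public actions, a strategy is a function of the type and of the \emph{public history} $h\in E^*$. A team strategy has \emph{finite memory} if it depends on $h$ only through the state of a finite automaton.

\begin{definition}[Approximate distributed synthesis]\label{d:problem}
The input is a randomised DEL game with public actions, a rational $c_X\in[0,1]$ for each nonempty $X\subseteq W$, and a rational $\varepsilon>0$. The output must be one of the following:
\begin{itemize}
\item a correct report that no $\sigma$ satisfies $\val_X(\sigma)\ge c_X$ for all $X$;
\item a finite-memory $\sigma$, with algebraic probabilities, such that $\val_X(\sigma)\ge c_X-\varepsilon$ for all $X$.
\end{itemize}
\end{definition}

Thresholds on singletons express guarantees in each initial world. Thresholds on the types of team members give a quantitative form of the subjective winning discussed in \cite{MMPSS}.

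\begin{remark}\label{rem:prop}
The other decidable case of \cite{MMPSS}, propositional actions with hierarchical information, does not survive in this setting. Let a single agent choose the letters of a word and then stop, while indistinguishable actions of Nature run a probabilistic automaton on it. With the goal $\mathsf F\,\mathit{accept}$, the value is the supremum of the acceptance probabilities. No algorithm approximates this number to arbitrary precision \cite{MHC}.
\end{remark}

\section{Steering games}\label{sec:steer}

This section is independent of DEL. It concerns games of perfect information between two players, Max and Min.

\begin{definition}
A \emph{steering game} $\St$ consists of:
\begin{itemize}
\item A finite set $Q$ of Max, Min and chance states. Each state $q$ has a finite nonempty set of edges, and edge $e$ leads to a state $qe$. A chance state has a rational distribution $\nu_q$ with full support on its edges.
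\item A nonempty compact semialgebraic set $Z\subseteq[0,\infty)^d$.
\item For each Max or chance state $q$, a semialgebraic set of \emph{steps}. A step is a family $(\lambda_e,\Delta_e)_e$, where $\lambda$ is a distribution on the edges of $q$, each $\Delta_e$ is in $\R^d$, and $\bar\Delta:=\sum_e\lambda_e\Delta_e\ge0$. At a chance state $\lambda=\nu_q$. The set contains all \emph{idle} steps, in which every $\Delta_e$ is $0$ and $\lambda$ is a point mass (Max state) or $\nu_q$ (chance state).
\item For each $C\subseteq Q$, a semialgebraic \emph{target} $G_C\subseteq\R^d$.
\end{itemize}
\end{definition}

A configuration is a pair $(q,z)\in Q\times Z$. At a Min state, Min chooses an edge $e$ and the game moves to $(qe,z)$. At any other state, Max chooses a step that is \emph{admissible}, meaning that $z+\Delta_e\in Z$ for all $e$. The game then moves to $(qe,z+\Delta_e)$ with probability $\lambda_e$. Max wins if $z$ converges to a point of $G_\Inf$. Strategies are deterministic and may depend on the whole past. Let $F(q,z)$ be the supremum of the winning probabilities that Max can guarantee from $(q,z)$.

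The \emph{relaxed game} $\St^\zeta$ is played in the same way, with $Z$ and each $G_C$ replaced by the sets $Z^\zeta$ and $G^\zeta_C$ of points at distance at most $\zeta$ from them. A \emph{plan} is a strategy of Max in $\St^\zeta$ given by a finite graph. Each node carries a configuration, an admissible step unless its state belongs to Min, and for each edge a successor node carrying the resulting configuration.

\begin{theorem}\label{th:steer}
There is an algorithm that takes a steering game $\St$, a rational configuration $(q_0,z_0)$ and a rational $\zeta\in(0,\frac12]$, and always halts. It either correctly reports that $F(q_0,z_0)<1$, or returns a plan with algebraic data that guarantees a winning probability greater than $1-\zeta$ from $(q_0,z_0)$ in $\St^\zeta$.
\end{theorem}

We fix $\St$ and $\zeta$, describe one search for each kind of answer, and then show that one of the two succeeds.

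Both searches involve the \emph{frozen game} $\Fr(P,A)$, where $P\subseteq Q$ and $A\subseteq\R^d$. This is the finite stochastic game on $P$ in which Max and Min choose edges at their own states and chance follows $\nu$. It ends when the play leaves $P$. Max wins if $P$ is left from a Min state, or if $P$ is never left and $G_\Inf\cap A\neq\emptyset$. Min wins otherwise.

\subsection{Lower bounds}

For $y\in Z^\zeta$, let $g(q,y)$ be the supremum of the probabilities guaranteed by plans from $(q,y)$.

\begin{lemma}\label{l:plans}
\begin{enumerate}
\item[(a)] Every step admissible at $(q,y)$ in $\St^\zeta$ satisfies $g(q,y)\ge\sum_e\lambda_e\,g(qe,y+\Delta_e)$.
\item[(b)] Suppose that Max wins $\Fr(P,A)$ almost surely from $q$, and that all of $A$ is within distance $\zeta$ of $y$. Let $R$ be the set of successors outside $P$ of Min states of $P$. Then $g(q,y)\ge\min(\{1\}\cup\{g(q',y):q'\in R\})$.
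\item[(c)] There is a procedure that halts if and only if $g(q_0,z_0)>1-\zeta$, and then returns a witnessing plan with algebraic data.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), play the step and continue with near-optimal plans. For (b), follow a finite-memory winning strategy of the frozen game by idle steps, and switch to a near-optimal plan on reaching $R$.

For (c), enumerate the finite graphs and treat points and steps as real unknowns. Winning is a Muller condition on nodes: those visited infinitely often must carry one and the same point, lying in the relaxed target. Distinguish finitely many first-order cases, according to this condition and to which $\lambda_e$ vanish. By Fact~\ref{f:muller}, Min has a best reply in a computable finite list. Each reply yields a Markov chain whose winning probability is determined by a linear system. So the witnessing plans on a given graph form a semialgebraic set, and Fact~\ref{f:tarski} applies.
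\end{proof}

\subsection{Upper bounds}

A \emph{claim} is a triple $(q,O,c)$, where $O$ is an open ball with rational centre and radius and $c$ is rational. It is \emph{true} if $F(q,z)\le c$ for all $z\in O\cap Z$. For a set $\Gamma$ of claims let
\[f_\Gamma(q,z)=\inf\bigl(\{1\}\cup\{c:(q,O,c)\in\Gamma,\ z\in O\}\bigr).\]
Claims are derived, starting from none, by two rules.

\medskip\noindent\textbf{Min rule.} If $q$ is a Min state, derive $(q,O,c)$ from $(qe,O,c)$.

\medskip\noindent\textbf{Patch rule.} Let $\Gamma$ be a finite set of derived claims, $P\subseteq Q$, $U$ any open ball, and $\psi$ any real polynomial of degree at most two. Put $\tilde f(q,z)=\psi(z)$ on $P\times U$, and $\tilde f=f_\Gamma$ elsewhere. Suppose that:
\begin{enumerate}
\item[(P1)] $\psi\ge0$ on $U$;
\item[(P2)] $\sum_e\lambda_e\tilde f(qe,x+\Delta_e)\le\psi(x)$ for every step admissible in $\St$ at a configuration $(q,x)\in P\times(U\cap Z)$;
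\item[(P3)] Min wins $\Fr(P,\overline U)$ almost surely from every state of $P$.
\end{enumerate}
Then derive every claim $(q,O,c)$ with $q\in P$, $O\subseteq U$ and $\psi\le c$ on $O$.

\begin{lemma}\label{l:claims}
The derivable claims are true and can be effectively enumerated.
\end{lemma}

\begin{proof}
The Min rule is clearly sound. For the patch rule, fix $\delta>0$ and a strategy of Max from $(q,x)\in P\times(U\cap Z)$. Min follows the strategy of (P3) until the first exit from $P\times U$. His own moves never cause this exit. If it occurs at $(q',z)$, he switches to a reply that holds Max to at most $F(q',z)+\delta\le f_\Gamma(q',z)+\delta$.

By (P1) and (P2), the values of $\tilde f$ along the play, stopped at the exit, form a bounded nonnegative supermartingale. So the probability that the play exits and Max wins is at most $\psi(x)+\delta$. On a play without exit, any limit of $z$ lies in $\overline U$. By (P3), Max loses almost all such plays. Hence $F(q,x)\le\psi(x)$.

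For the enumeration, note that (P3) depends only on which targets meet $\overline U$, and is decidable from this information by Fact~\ref{f:muller}. Given $\Gamma$, $P$ and a claim, the existence of suitable $U$ and $\psi$ is therefore a first-order sentence over the reals.
\end{proof}

Let $f$ be $f_\Gamma$ for the set $\Gamma$ of all derivable claims. On $Q\times Z$ it is upper semicontinuous, and $0\le F\le f\le1$.

\subsection{Comparing the bounds}

\begin{proposition}\label{prop:comparison}
We have $f\le g$ on $Q\times Z$.
\end{proposition}

If the inequality failed, a perturbed copy of $g$ would touch $f$ from above. We arrange for the contact to occur at a point where this copy has a Taylor polynomial, and turn the polynomial into a patch that lowers $f$.

\begin{proof}
Suppose that $f(q_1,z_1)>g(q_1,z_1)$. Put $K=16/\zeta^2$, and for $y\in\R^d$ define
\begin{align*}
\hat f(q,y)&=\max_{x\in Z}\bigl(f(q,x)-K|x-y|^2\bigr),\\
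\check g(q,y)&=\inf_{y'\in Z^\zeta}\bigl(g(q,y')+K|y'-y|^2\bigr),\\
D(y)&=\max_{q\in Q}\bigl(\hat f(q,y)-\check g(q,y)\bigr).
\end{align*}
Each $\hat f(q,\cdot)$ is semiconvex and each $\check g(q,\cdot)$ is semiconcave. So $D$ is semiconvex. Also $D(z_1)>0$ and $D(y)\le1-K\,\mathrm{dist}(y,Z)^2$.

\medskip\noindent\emph{Step 1: choosing the point.}
For $0<\kappa\le K/2$ and $|\xi|\le\kappa/2$, let
\[\Psi(y)=\kappa\,|y+(1,\dots,1)|^2+\langle\xi,y\rangle .\]
The maximisers of $D+\Psi$ lie in a bounded set independent of $\kappa$ and $\xi$. We can thus fix $\kappa$ so small that $D>0$ at all of them. By Lemma~\ref{l:jensen} and Fact~\ref{f:alex}, we can then choose $\xi$ and a maximiser $y^*$ with two properties: every $\check g(q,\cdot)$ has a Taylor polynomial at $y^*$, and those with the same value at $y^*$ have the same polynomial. Define
\begin{gather*}
P^+=\{q:\hat f(q,y^*)-\check g(q,y^*)=D(y^*)\},\\
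c=\min_{q\in P^+}\check g(q,y^*),\qquad P=\{q\in P^+:\check g(q,y^*)=c\}.
\end{gather*}
Pick $q^*\in P$ and a point $x^*\in Z$ attaining $\hat f(q^*,y^*)$. We have $0\le c<\hat f(q^*,y^*)\le1$. It follows that $f(q^*,x^*)>0$ and $|x^*-y^*|<\zeta/4$. Since $c<1$, for $q\in P$ only the points $y'$ with $|y'-y^*|\le\zeta/4$ matter in the infimum defining $\check g(q,y^*)$. Call these points \emph{near}.

\medskip\noindent\emph{Step 2: Min wins the frozen game.}
Let $A$ be the closed ball of radius $\zeta/2$ around $y^*$, and let $R$ be as in Lemma~\ref{l:plans}(b). Take $q'\in R$, a successor of a Min state $q\in P$. The Min rule gives $f(q',\cdot)\ge f(q,\cdot)$, so $\hat f(q',y^*)\ge D(y^*)+c$. Hence $\check g(q',y^*)\ge c$, and equality would put $q'$ in $P$. Therefore
\[c':=\min\bigl(\{1\}\cup\{\check g(q',y^*):q'\in R\}\bigr)>c .\]
Suppose that Max wins $\Fr(P,A)$ almost surely from some $q\in P$. Lemma~\ref{l:plans}(b) gives $g(q,y')+K|y'-y^*|^2\ge c'$ for all near $y'$. Then $c=\check g(q,y^*)\ge c'$, a contradiction.

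So Max wins almost surely from no state of $P$. In particular, every Min state of $P$ has a successor in $P$. Delete the edges by which Min leaves $P$, and send the other exits to a sink won by Min. The deleted moves were losing for Min, so in this Muller game Max still wins almost surely nowhere. By Fact~\ref{f:muller}, Min wins $\Fr(P,A)$ almost surely from every state of $P$.

\medskip\noindent\emph{Step 3: a function touching $f$.}
Put $t=x^*-y^*$ and
\[\chi(q,x)=\check g(q,x-t)-\Psi(x-t)+D(y^*)+\Psi(y^*)+K|t|^2 .\]
By the choice of $y^*$, on $Q\times Z$ we have
\[f(q,x)\le\hat f(q,x-t)+K|t|^2\le\chi(q,x).\]
Both inequalities are equalities at $(q^*,x^*)$. The second compares continuous functions, and is strict at $(q,x^*)$ when $q\notin P^+$. The functions $\chi(q,\cdot)$ with $q\in P$ share a Taylor polynomial $T$ at $x^*$. So there are $r,\gamma>0$ such that, whenever $|x-x^*|\le2r$,
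\begin{align}
|\chi(q,x)-T(x)|&\le\tfrac\kappa8|x-x^*|^2&&\text{if }q\in P,\label{e:taylor}\\
f(q,x)&\le\chi(q,x)-\gamma&&\text{if }q\notin P^+\text{ and }x\in Z.\label{e:gap}
\end{align}

Consider a step admissible in $\St$ at $(q,x)$, where $q\in P$ and $|x-x^*|\le\zeta/4$. Every near point $y'$ is within $\zeta$ of $x$, so the step is admissible in $\St^\zeta$ at $(q,y')$. Apply Lemma~\ref{l:plans}(a), add $K|y'-y^*|^2$ to both sides, and take the infimum over near $y'$. This gives
\begin{equation}\label{e:super}
\sum_e\lambda_e\,\check g(qe,y^*+\Delta_e)\le\check g(q,y^*)=c .
\end{equation}
All coordinates of $y^*$ are at least $-1/8$, so all coordinates of $\nabla\Psi(y^*)$ are at least $\kappa$. As $\bar\Delta\ge0$, we get $\langle\nabla\Psi(y^*),\bar\Delta\rangle\ge\kappa|\bar\Delta|$. Expanding $\Psi$ around $y^*$, we deduce from \eqref{e:super} that
\begin{equation}\label{e:strict}
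\sum_e\lambda_e\bigl[\chi(qe,x^*+\Delta_e)-\chi(q,x^*)+\kappa|\Delta_e|^2\bigr]\le-\kappa|\bar\Delta| .
\end{equation}
Applying \eqref{e:super} to idle steps also gives:
\begin{itemize}
\item[$(*)$] A Max state of $P$ has no successor in $P^+\setminus P$. A chance state of $P$ with such a successor also has a successor outside $P^+$.
\end{itemize}
Indeed, $\check g(\cdot,y^*)$ equals $c$ on $P$ and exceeds $c$ on $P^+\setminus P$.

\medskip\noindent\emph{Step 4: the patch.}
For $0<r_0\le\min(r/2,\zeta/4)$, let $U$ be the open ball of radius $r_0$ around $x^*$, and put
\[\iota=\tfrac{\kappa}{16}r_0^2,\qquad\psi(x)=T(x)+\tfrac\kappa4|x-x^*|^2-\iota .\]
The Hessian $H$ of $\psi$ does not depend on $r_0$. By compactness and the continuity of $\chi$, there is a finite set $\Gamma$ of derivable claims such that $f_\Gamma\le\chi+\iota$ on $Q\times Z$, and $f_\Gamma\le\chi-\gamma+\iota$ wherever \eqref{e:gap} applies.

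We check that the patch rule applies when $r_0$ is small. Below, $o(1)$ refers to $r_0\to0$. Condition (P3) follows from Step~2, since $\overline U\subseteq A$. Condition (P1) holds because $\psi=f(q^*,x^*)+o(1)$ on $U$. For (P2), take a step admissible at $(q,x)\in P\times(U\cap Z)$, and define
\begin{align*}
b_e={}&\tilde f(qe,x+\Delta_e)-\psi(x)-\langle H(x-x^*),\Delta_e\rangle\\
&-\bigl[\chi(qe,x^*+\Delta_e)-\chi(q,x^*)+\kappa|\Delta_e|^2\bigr].
\end{align*}

Suppose first that $qe\in P$ and $|\Delta_e|\le r$, and write $x'=x+\Delta_e$. Then $\tilde f(qe,x')\le\psi(x')$. This is an equality if $x'\in U$. Otherwise $r_0\le|x'-x^*|\le2r$, and \eqref{e:taylor} gives
\[f_\Gamma(qe,x')\le\psi(x')-\tfrac\kappa8|x'-x^*|^2+2\iota\le\psi(x').\]
Since $\psi$ is quadratic, and by \eqref{e:taylor} again,
\begin{align*}
\psi(x')-\psi(x)-\langle H(x-x^*),\Delta_e\rangle&=\psi(x^*+\Delta_e)-\psi(x^*)\\
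&\le\chi(qe,x^*+\Delta_e)-\chi(q,x^*)+\tfrac{3\kappa}8|\Delta_e|^2 .
\end{align*}
So $b_e\le0$ in this case.

In all other cases $(qe,x+\Delta_e)\notin P\times U$, so $\tilde f=f_\Gamma$ there. The vectors $\Delta_e$ are bounded by the diameter of $Z$, the function $\chi$ is uniformly continuous on bounded sets, and $\psi(x)=\chi(q,x^*)+o(1)$. Hence, uniformly in $q$, $x$ and the step,
\[
b_e\le\begin{cases}
-\kappa r^2+o(1)&\text{if }|\Delta_e|>r,\\
-\gamma+o(1)&\text{if }|\Delta_e|\le r\text{ and }qe\notin P^+,\\
o(1)&\text{if }|\Delta_e|\le r\text{ and }qe\in P^+\setminus P.
\end{cases}
\]
By $(*)$, the third case occurs only at a chance state that has another edge, of fixed positive probability, in one of the first two cases. So $\sum_e\lambda_eb_e\le0$ once $r_0$ is small enough, independently of the step. With \eqref{e:strict} we obtain
\[\sum_e\lambda_e\tilde f(qe,x+\Delta_e)-\psi(x)\le\bigl(\|H\|r_0-\kappa\bigr)|\bar\Delta| ,\]
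which is nonpositive for small $r_0$. This proves (P2).

Finally, $\psi(x^*)=f(q^*,x^*)-\iota$. The patch rule thus derives a claim $(q^*,O,c'')$ with $x^*\in O$ and $c''<f(q^*,x^*)$. This contradicts the definition of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steer}]
Search for a derivable claim $(q_0,O,c)$ with $z_0\in O$ and $c<1$. By Lemma~\ref{l:claims}, such a claim proves $F(q_0,z_0)<1$. In parallel, run the procedure of Lemma~\ref{l:plans}(c). If the first search never succeeds, then $f(q_0,z_0)=1$. Proposition~\ref{prop:comparison} then gives $g(q_0,z_0)=1$, so the second one succeeds.
\end{proof}

\section{Randomised DEL games with public actions}\label{sec:public}

We can now prove our main result.

\begin{theorem}\label{th:main}
For randomised DEL games with public actions and LTLK goals, approximate distributed synthesis is solvable by an algorithm. In particular, for every rational $\varepsilon>0$ one can compute the value up to $\varepsilon$, and an $\varepsilon$-optimal finite-memory strategy for the team.
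\end{theorem}

We first remove the logic from the problem, then make Nature independent of the hidden world, and finally build a steering game. Throughout, $m=|W|$ and $n=|\Ag_\exists|$.

\subsection{Public games}

A \emph{public game} has worlds, types, a prior and actions as before. It also has a finite set $S$ of states, an initial state $s_0$, and a total transition function $(s,e)\mapsto se$. Each state belongs to an agent or to Nature. In world $w$, Nature draws its action at $s$ from a rational distribution $\nu_{s,w}$, and the team receives a rational payoff $u_w(\Inf)\in[0,1]$. Strategies map a type and a public history to a distribution on $E$. We define $\val_X$ with expected payoffs in place of winning probabilities. The game is \emph{fair} if $\nu_{s,w}$ does not depend on $w$.

\begin{lemma}\label{l:public}
From a randomised DEL game with public actions one can compute a public game with the following property. Every team strategy in either game can be turned into one in the other without decreasing any $\val_X$. For finite-memory strategies this is effective and preserves finite memory.
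\end{lemma}

\begin{proof}
For $h\in E^*$, let $M_h$ be the epistemic model formed by the histories $wh$. As observed in \cite{MMPSS}, it is a subset of $W$ with the inherited relations and a new valuation. So there are finitely many such models, and $M_{he}$ is computable from $M_h$ and $e$.

The plays from $wh$ are the paths from $(M_h,w)$ in a finite graph of pointed models. Working from the innermost subformulas outwards, LTL model checking labels this graph with the subformulas $\mathsf K_a\varphi'$ of the goal. The goal becomes an LTL formula, which we translate into a deterministic Muller automaton.

The state after $h$ records $M_h$ and whose turn it is. For each $w\in M_h$ it records the state of the automaton after $wh$. For each other $w$ it records who first played an action unavailable in that world. The payoff in $w$ is $1$ if $w$ survives forever and the automaton accepts, or if an opponent was the first to play an unavailable action. Otherwise it is $0$. Nature's distributions are read off $M_h$, and are arbitrary for $w\notin M_h$.

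Agents know their available actions. So whenever some world of her type survives, an agent can replace an unavailable action by a fixed available one. This never hurts her side, in any world and against any strategies. Once both sides do so, the two games coincide.
\end{proof}

\begin{lemma}\label{l:fair}
From a public game and a rational $\theta\in(0,1)$ one can compute a fair public game with the same strategies and the following property. In every world and for all strategies, $m$ times its expected payoff is within $2\theta$ of the original expected payoff.
\end{lemma}

\begin{proof}
Assume that the game is not fair. Let $\delta$ be the least nonzero value of $|\nu_{s,w}(e)-\nu_{s,w'}(e)|$, and take an integer $N\ge8m^3/(\theta^3\delta^2)$. We add to the state a vector $\beta\in[0,m]^W$, initially all ones, and a counter.

A move of Nature at $s$ is \emph{informative} if the distributions $\nu_{s,w}$ with $\beta_w>0$ are not all equal. Other moves leave $\beta$ unchanged, and Nature uses the common distribution (any one, if $\beta=0$). At an informative move, Nature draws $e$ from
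\[\bar\nu=\frac{\sum_w\beta_w\nu_{s,w}}{\sum_w\beta_w},\]
and each $\beta_w$ is multiplied by $\nu_{s,w}(e)/\bar\nu(e)$, read as $0$ if $\bar\nu(e)=0$. Then every $w$ with $\beta_w<\theta$ is \emph{discarded}: $\beta_w$ is set to $0$. After the $N$th informative move all worlds are discarded. The sum of the $\beta_w$ never increases, and finitely many states are reachable. The new payoff is $\beta_wu_w/m$, for the final value of $\beta$.

Fix $w$ and the strategies. Let $\PP$ and $\bar\PP$ be the old and new distributions. By induction, $\PP(h)=\beta_w(h)\bar\PP(h)$ up to the moment when $w$ is discarded. So $m$ times the new expected payoff is the old one, restricted to the plays where $w$ is never discarded. The same identity gives
\[\PP(w\text{ is discarded})\le\theta+m\,\bar\PP(\text{there are $N$ informative moves}).\]

Under $\bar\PP$, the multiplication at an informative move preserves the mean of $\beta$. Some $w'$ with $\beta_{w'}\ge\theta$ and some $e$ satisfy $|\nu_{s,w'}(e)-\bar\nu(e)|\ge\delta/2$. So the multiplication increases the mean of $|\beta|^2$ by at least $\theta^2\delta^2/4$. We always have $|\beta|^2\le m^2$, and discarding coordinates below $\theta$ removes at most $m$ from $|\beta|^2$ in total. The expected number of informative moves is therefore at most $8m^2/(\theta\delta)^2$. By Markov's inequality, $\PP(w\text{ is discarded})\le2\theta$.
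\end{proof}

\subsection{From fair games to steering games}

Fix a fair public game, thresholds $c_X\in[0,1]$ and a rational $\eta\in(0,1)$. A point $z=(p,v)$ has a coordinate $p_{a,i}$ for each team member $a$ and type $i\in I_a$, and a coordinate $v_X$ for each nonempty $X\subseteq W$. Entries indexed by $\emptyset$ are read as $0$. Intuitively, $p_{a,i}$ is the relative likelihood that type $i$ would have made the past moves of $a$, and $v_X$ is what the team undertakes to collect in the worlds of $X$. Put $B=m^n$ and
\[Z=\{(p,v):\eta\le p_{a,i}\le m,\ 0\le v_X\le B\},\qquad\pi_w(p)=\mu(w)\prod_{a\in\Ag_\exists}p_{a,[w]_a}.\]
A \emph{promise} is a vector $(r_X)_X$ of multiples of $\eta$ in $[0,B]$. The steering game simulates one move from $s$ in three stages.

\begin{enumerate}
\item At the Max state $(s,r)$, where $r$ is a promise, Max deterministically adds a nonnegative vector to $v$ and chooses promises $t=(t^e)_{e\in E}$. This leads to $(s,r,t)$.
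\item At $(s,r,t)$, Min either continues to $[s,t]$ or \emph{checks}. Checking leads to a Min state $\bot_{s,r,t}$ whose only edge is a loop.
\item At $[s,t]$ the edges are the actions.
\begin{itemize}
\item If $s$ belongs to an opponent, this is a Min state, and $e$ leads to $(se,t^e)$.
\item If $s$ belongs to a team member $a$, it is a Max state, and $e$ leads to $(se,0)$. The steps are all those with $\bar\Delta=0$ that change only $v$ and the coordinates $p_{a,i}$, $i\in I_a$.
\item If $s$ belongs to Nature, it is a chance state with Nature's distribution, restricted to its support. Again $e$ leads to $(se,0)$. The steps are all those with $\bar\Delta=0$ that change only $v$.
\end{itemize}
\end{enumerate}

The target of $\{\bot_{s,r,t}\}$ requires $v\ge r$. If $s$ belongs to an opponent $b$, it also requires
\begin{equation}\label{e:check}
v_X\le m\eta+\sum_{e\in E}t^e_{X(\alpha,e)}\qquad\text{for all $X$ and all }\alpha:I_b\to E,
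\end{equation}
where $X(\alpha,e)=\{w\in X:\alpha([w]_b)=e\}$. This accounts for an opponent who plays differently according to his type. The target of any other set of states, with projection $C$ on $S$, requires
\begin{equation}\label{e:target}
v_X\le\sum_{w\in X}\pi_w(p)\,u_w(C)\qquad\text{for all }X.
\end{equation}
The initial state is $q_0=(s_0,0)$. The initial point $z_0$ has $p_{a,i}=1$ and $v_X=\max(0,c_X-n\eta)$.

Both directions of the reduction use one change of measure. Suppose that each public history $h$ carries a positive vector $p(h)$, bounded and initially all ones, whose coordinates $p_{a,i}$ change only at moves of $a$. Suppose that the team strategy has the form
\begin{equation}\label{e:sigma}
\sigma_a(e\mid i,h)=\lambda_e(h)\,p_{a,i}(he)/p_{a,i}(h)
\end{equation}
for distributions $\lambda(h)$. At Nature's moves let $\lambda(h)$ be Nature's distribution. Let $\rho(h)$ be the product of the $\lambda_e$ along $h$, where opponents' moves count $1$. Histories with $\rho(h)=0$ never occur and are ignored.

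A \emph{public reply} $\omega$ chooses an action at each public history that belongs to an opponent. Let $\QQ^\omega$ be the distribution on $E^{\mathbb N}$ that gives probability $\rho(h)$ to each $h$ that follows $\omega$. If the opponents behave as $\omega$ in world $w$, then \eqref{e:sigma} telescopes to $\mu(w)\PP_w(h)=\pi_w(p(h))\,\QQ^\omega(h)$. Under $\QQ^\omega$ the vector $p$ is a bounded martingale, with a limit $p^\infty$. Hence
\begin{equation}\label{e:density}
\mu(w)\,d\PP_w=\pi_w(p^\infty)\,d\QQ^\omega .
\end{equation}

\begin{lemma}\label{l:complete}
If some $\sigma$ has $\val_X(\sigma)\ge c_X$ for all $X$, then $F(q_0,z_0)=1$.
\end{lemma}

\begin{proof}
Let $x_{a,i}(h)$ be the product of the probabilities with which type $i$ makes the moves of $a$ in $h$. Let $\rho_a(h)$ be its average over $i\in I_a$. Replace $x_{a,i}$ by $(1-\eta)x_{a,i}+\eta\rho_a$. Taking successive ratios defines a strategy with these products, and the averages are unchanged. Each history keeps at least a fraction $(1-\eta)^n$ of its probability, so now $\val_X(\sigma)\ge c_X-n\eta$. Put $p_{a,i}=x_{a,i}/\rho_a\in[\eta,m]$, and $\lambda_e(h)=\rho_a(he)/\rho_a(h)$ at moves of $a$. Then \eqref{e:sigma} holds.

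Define
\[V_X(h)=\inf_\tau\sum_{w\in X}\pi_w(p(h))\,U_w^\tau(h)\in[0,B],\]
where $\tau$ ranges over deterministic strategies of the opponents, and $U^\tau_w(h)$ is the expected payoff in $w$ when play continues from $h$ with $\sigma$ and $\tau$. At the empty history this is $\val_X(\sigma)$. The opponents can choose their continuations separately after distinct actions. So $V(h)=\sum_e\lambda_e(h)V(he)$ at moves of the team or of Nature, while at a move of an opponent
\[V_X(h)=\min_\alpha\sum_eV_{X(\alpha,e)}(he).\]
In the latter case, constant maps $\alpha$ show that $V(h)\le V(he)$ for all $e$.

At history $h$, Max first raises $v$ to $V(h)$. If an opponent is to move, he takes for $t^e$ the vector $V(he)$ rounded down to a promise. Otherwise he takes any $t$, and moves to $(p(he),V(he))$ with probability $\lambda_e(h)$, putting $\Delta_e=0$ if $\lambda_e(h)=0$. By the above, these steps are admissible. He wins every check, since at most $m$ of the sets $X(\alpha,e)$ in \eqref{e:check} are nonempty.

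A strategy of Min now amounts to a public reply $\omega$ and a rule for checking. Under $\QQ^\omega$ the point $(p,V)$ is a bounded submartingale, so it converges almost surely. Playing $\omega$ with all types is a strategy of the opponents. By \eqref{e:density},
\[V_X(h)\le\mathbb E_{\QQ^\omega}\Bigl[\,\sum_{w\in X}\pi_w(p^\infty)\,u_w(\Inf)\Bigm|h\Bigr].\]
By L\'evy's upward theorem, the right side converges almost surely to the sum inside the expectation. So the limit point satisfies \eqref{e:target}, and Max wins almost surely.
\end{proof}

\begin{lemma}\label{l:sound}
Let $0<\zeta<\min(\eta,\frac12)$. From a plan with algebraic data that guarantees more than $1-\zeta$ from $(q_0,z_0)$, one can compute a finite-memory $\sigma$ such that, for all $X$,
\[\val_X(\sigma)\ge c_X-(n+m^3)\eta-L\zeta ,\]
where $L$ is computable from $m$ and $n$.
\end{lemma}

\begin{proof}
A public history $h$ determines a path in the plan on which Min never checks. Let $(p(h),v(h))$ be the point reached after the next stage~1, and $\lambda(h)$ the distribution used at the following stage~3, if any. Since $\zeta<\eta$, all $p_{a,i}$ are positive. Define $\sigma$ by \eqref{e:sigma}. This gives distributions because $\bar\Delta=0$, and the nodes of the plan serve as memory. After an impossible move of Nature, $\sigma$ plays a fixed action.

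Fix $X$ and a deterministic strategy of the opponents. In world $w$ it acts as a public reply $\omega_w$, and we write $\QQ_w$ for $\QQ^{\omega_w}$. Put
\[X_h=\{w\in X:h\text{ follows }\omega_w\},\qquad A_k=\sum_{|h|=k}\rho(h)\,v_{X_h}(h).\]
Then $A_0\ge c_X-n\eta$, and $\rho(h)=\QQ_w(h)$ for $w\in X_h$. We bound the decrease of $A_k$, and then compare its limit with the payoff.

Say that $h$ \emph{splits} if it belongs to an opponent and at least two sets $X_{he}$ are nonempty. If $h$ does not split, its extensions contribute at least as much to $A_{k+1}$ as $h$ does to $A_k$. Suppose that $h$ splits. Then $X_{he}=X_h(\alpha,e)$, where $\alpha$ lists the actions of the opponent's types at $h$. Call $h$ \emph{bad} if Max would lose a check at $h$, or at some $he$ with $X_{he}\ne\emptyset$. If $h$ is not bad, the relaxed targets give
\[v_{X_h}(h)-\sum_ev_{X_{he}}(he)\le m\eta+(m+1)\zeta .\]
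If $h$ is bad, this holds with an extra term $B$, as all $v_Y$ lie in $[-\zeta,B+\zeta]$.

A play has at most $m$ splitting prefixes. Summing over $w$, the splitting histories have total weight $\sum\rho(h)\le m^2$. Under $\QQ_w$, the probability of ever reaching a history where Max would lose a check is at most $\zeta$, because Min can follow $\omega_w$ and check at the first one. For each bad $h$ there is $w\in X_h$ such that all plays through $h$ that follow $\omega_w$ reach such a history. So the bad histories have total weight at most $m^2\zeta$. For all $k$ we obtain
\begin{equation}\label{e:loss}
A_k\ge c_X-n\eta-m^3\eta-m^2(m+1+B)\zeta .
\end{equation}

For nonempty $Y\subseteq X$, consider the plays along which $X_h$ is eventually $Y$. The measures $\QQ_w$ with $w\in Y$ agree on this set. Let $\QQ_Y$ be their common restriction to it. We have $A_k=\sum_{w\in X}\mathbb E_{\QQ_w}[v_{X_h}(h)/|X_h|]$, where $h$ is the prefix of length $k$. Bounded convergence gives
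\[\lim_kA_k=\sum_Y\int v^\infty_Y\,d\QQ_Y ,\]
where $v^\infty$ is the almost sure limit of $v$. By \eqref{e:density}, the team's $\mu$-weighted expected payoff in $X$ is
\[\sum_Y\int\sum_{w\in Y}\pi_w(p^\infty)\,u_w(\Inf)\,d\QQ_Y .\]

The measure $\sum_Y\QQ_Y$ is at most $\sum_{w\in X}\QQ_w$, so its mass is at most $m$. Min can follow any $\omega_w$ and never check. So, outside a set of mass at most $m\zeta$, the limit point is within $\zeta$ of a point satisfying \eqref{e:target}. There the first integrand exceeds the second by at most $(1+n(m+1)^n)\zeta$. On the exceptional set it exceeds it by at most $B+1$. Together with \eqref{e:loss}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For a fair public game, choose $\eta$ and $\zeta$ so that the loss in Lemma~\ref{l:sound} is at most $\varepsilon$, and apply Theorem~\ref{th:steer}. If it reports $F(q_0,z_0)<1$, the thresholds are not achievable, by Lemma~\ref{l:complete}. If it returns a plan, Lemma~\ref{l:sound} gives the strategy.

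For an arbitrary public game, apply Lemma~\ref{l:fair} with $\theta=\varepsilon/8$, assuming $\varepsilon<1$. Solve the fair game with thresholds $\max(0,c_X-2\theta)/m$ and precision $\varepsilon/(2m)$. A negative report remains correct, and a strategy loses at most $4\theta+\varepsilon/2=\varepsilon$. Lemma~\ref{l:public} transfers the result to DEL games.

To compute the value, run the algorithm with $c_W=j/N$ for $j=0,\dots,N$, all other thresholds being $0$. Let $j$ be the largest index for which a strategy $\sigma$ is returned. The value is at most $(j+1)/N$, and $\val_W(\sigma)\ge j/N-\varepsilon$. Both $1/N$ and $\varepsilon$ can be taken arbitrarily small.
\end{proof}

\subsection{An application to information complexity}

An opponent who must bet on the hidden world measures how much the team has revealed. The main theorem therefore also covers quantitative secrecy.

Let $n$ parties hold the components of an input $w$, drawn from a rational distribution $\mu$ on a finite set $W$. They run a finite protocol with private coins on a public blackboard, to compute a given function of $w$. The transcript $\Pi$ includes the output. The \emph{external information complexity} $\mathrm{IC}(\delta)$ is the infimum of the mutual information $I(w;\Pi)$ over protocols whose error under $\mu$ is at most $\delta$. The number of rounds is not bounded in advance. The following complements the two-party result of \cite{BS}.

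\begin{corollary}
For any number of parties and any rational $\delta>0$, $\mathrm{IC}(\delta)$ is computable to any precision, uniformly in the data.
\end{corollary}

\begin{proof}
Fix rationals $\Lambda\ge0$ and $\varepsilon>0$. In a public game, the parties take turns writing a bit, until one of them names an output. An uninformed opponent then chooses a distribution $\nu$ on $W$ from a finite menu. The menu consists of rational distributions with full support, and is fine enough that every distribution $b$ satisfies $\nu\ge2^{-\varepsilon}b$ for one of them. The team scores $\log_2(1/\nu(w))$, plus $\Lambda$ if the output is correct. An endless conversation scores $0$.

By Gibbs' inequality, the opponent's best choice yields an expected logarithmic score within $\varepsilon$ of the entropy of his posterior. Scores are nonnegative, so finite protocols approach the value. The value is thus within $\varepsilon$ of $H(\mu)+\Lambda-J(\Lambda)$, where $H$ is entropy and
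\[J(\Lambda)=\inf_\Pi\bigl(I(w;\Pi)+\Lambda\cdot\mathrm{error}(\Pi)\bigr).\]
After scaling and rounding the scores, the proof of Theorem~\ref{th:main} for public games shows that $J(\Lambda)$ is computable.

The function $\mathrm{IC}$ is convex, since a party can announce a coin toss that selects a protocol. It is also nonincreasing, with values in $[0,\log_2m]$. Hence $\mathrm{IC}(\delta)$ is the maximum of $J(\Lambda)-\Lambda\delta$ over $0\le\Lambda\le(\log_2m)/\delta$. As $J$ is $1$-Lipschitz, this maximum is computable.
\end{proof}

\section{Exact thresholds}\label{sec:exact}

We finally check that some approximation is necessary in Theorem~\ref{th:main}.

\begin{theorem}\label{th:exact}
For randomised DEL games with public actions, deciding whether the value is at least $1/2$ is $\Pi^0_1$-complete. Hardness holds for two team members, one uninformed opponent, no moves of Nature, and the goal $\mathsf G\neg\mathit{lose}$.
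\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{th:main}. For hardness we reduce from non-halting of a deterministic two-counter machine started with empty counters. Each transition may have a guard $c_l=0$ or $c_l>0$, and may increment or decrement a counter. Decrements are guarded.

The worlds are the triples $(i,j,k)\in\{0,1,2,3\}^2\times\{1,\dots,8\}$, with uniform prior. Agent $a$ sees $i$, agent $b$ sees $j$, and the opponent sees nothing. Public variables store the control state. An action \emph{ends the game with table} $t:\{0,1,2,3\}^2\to\{-4,\dots,4\}$ if it sets $\mathit{lose}$ exactly when $k>4+t(i,j)$, and only an idle action remains afterwards.

Let $x_i$ and $y_j$ be the products of the probabilities of the past moves of $a$ and $b$, for types $i$ and $j$. Compared with a payoff of $1/2$, ending with table $t$ gains $\frac1{128}\sum_{i,j}t(i,j)x_iy_j$. We call this action a \emph{test} of the inequality $\sum_{i,j}t(i,j)x_iy_j\ge0$. An equation gives two tests. A \emph{draw} ends the game with table $0$.

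Counters are encoded by $y_3=2^{c_l}y_l>0$ for $l=1,2$. Each transition has factors $\theta_0,\dots,\theta_3$. Incrementing $c_l$ has $\theta_l=2$, decrementing it has $\theta_3=\theta_{3-l}=2$, and all other factors are $1$. In the halting state, the only action ends the game with the constant table $-4$. In other states a round has four moves.
\begin{enumerate}
\item Agent $a$ names a transition from the current state, or draws if $i\neq0$.
\item The opponent continues, draws, tests an equation $\theta_ix_iy_0=x_0y_i$, or tests the guard. The guard $c_l=0$ is written $x_0(y_3-y_l)=0$, and $c_l>0$ is written $x_0(y_3-2y_l)\ge0$.
\item Agent $b$ continues, or draws if $j\neq0$.
\item The opponent continues, draws, or tests an equation $x_iy_0=x_0y_i$.
\end{enumerate}

Suppose that the machine does not halt. Let type $i$ of each team member proceed with the correct transition with probability $1/\theta_i$, and draw otherwise. All tests hold and the halting state is never reached, so the value is at least $1/2$.

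Conversely, suppose that the value is at least $1/2$. For a safety goal, $\val_W$ is an infimum of continuous functions on the compact space of team strategies. So some $\sigma$ attains the value. Given a public history $h$, the opponent can continue along $h$ and draw as soon as the play deviates from it. If a test failed at $h$, using it there would hold the team below $1/2$. So all tests hold at all histories. For the same reason, no history of positive probability reaches the halting state.

Follow a play on which $a$ always names a transition that type $0$ chooses with positive probability, and the others continue. Along it $x_0>0$ and $y_0=1$. The tests force each round to divide $y_i$ by $\theta_i$, and each named transition to satisfy its guard. By induction, the play simulates the machine, which therefore does not halt.
\end{proof}

\section{Conclusion}

Public actions keep distributed synthesis in DEL games effective when agents randomise and opponents are limited by what they know. The value can be computed to any precision, and finite memory suffices to approach it. This fails for propositional actions once Nature's moves may be hidden.

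Our algorithm terminates by a measure-theoretic argument, and we have no explicit bound on its running time. Obtaining one seems to require a quantitative form of Proposition~\ref{prop:comparison}. We also leave open almost-sure winning, simultaneous public moves, and goals whose knowledge operators take the team's strategy into account.

\begin{thebibliography}{99}

\bibitem{ACKWW} P.~Ashok, K.~Chatterjee, J.~K\v{r}et\'insk\'y, M.~Weininger and T.~Winkler. Approximating values of generalized-reachability stochastic games. In \emph{LICS}, 2020.

\bibitem{AH} R.~J.~Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.}, 54, 1986.

\bibitem{AM} R.~J.~Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BaS} E.~Bayraktar and M.~S\^irbu. Stochastic Perron's method for Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 51, 2013.

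\bibitem{BLMR} F.~Belardinelli, A.~Lomuscio, A.~Murano and S.~Rubin. Verification of multi-agent systems with imperfect information and public actions. In \emph{AAMAS}, 2017.

\bibitem{BR} B.~Bordais and J.-F.~Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.

\bibitem{BS} M.~Braverman and J.~Schneider. Information complexity is computable. In \emph{ICALP}, 2016.

\bibitem{BHMST} L.~Brice, T.~A.~Henzinger, A.~Montaseri, A.~Shafiee and K.~S.~Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.

\bibitem{Cha} K.~Chatterjee. The complexity of stochastic M\"uller games. \emph{Inf. Comput.}, 211, 2012.

\bibitem{CDRS} K.~Chatterjee, L.~Doyen, J.-F.~Raskin and O.~Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

\bibitem{CLSZ} K.~Chatterjee, D.~Lurie, R.~Saona and B.~Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

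\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1992.

\bibitem{FGKPV} N.~Fijalkow, A.~Ghosh, R.~Kniazev, G.~A.~P\'erez and P.~Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

\bibitem{FPR} M.~J.~Fischer, M.~S.~Paterson and C.~Rackoff. Secret bit transmission using a random deal of cards. In \emph{Distributed Computing and Cryptography}, AMS, 1991.

\bibitem{GH} H.~Gimbert and F.~Horn. Solving simple stochastic tail games. In \emph{SODA}, 2010.

\bibitem{Kry} N.~V.~Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Relat. Fields}, 117, 2000.

\bibitem{MHC} O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artif. Intell.}, 147, 2003.

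\bibitem{MMPSS} B.~Maubert, A.~Murano, S.~Pinchinat, F.~Schwarzentruber and S.~Stranieri. Dynamic epistemic logic games with epistemic temporal goals. In \emph{ECAI}, 2020.

\bibitem{MPS} B.~Maubert, S.~Pinchinat and F.~Schwarzentruber. Reachability games in dynamic epistemic logic. In \emph{IJCAI}, 2019.

\bibitem{MW} R.~van der Meyden and T.~Wilke. Synthesis of distributed systems from knowledge-based specifications. In \emph{CONCUR}, 2005.

\bibitem{Tar} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\end{thebibliography}
\end{document}
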